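# The Overdamped Nonlinear Eigenvalue Problem: Sharp Smoothness Conditions for Eigenvector Bases and Mirsky Type Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

An overdamped Hermitian eigenvalue problem $T(\lambda)x=0$ obeys the Courant-Fischer min-max principles. Liang and Li showed that the hyperbolic quadratic problem also has a factorization, eigenvector condition bounds and Mirsky type perturbation bounds, with constants that do not involve the dimension. We determine how much smoothness these properties require in general. Consider all overdamped matrix or bounded operator functions whose derivative has a given concave modulus of continuity $\omega$. We prove that they all factor as $T(\lambda)=M(\lambda)(\lambda I-Z)$, with $M$ continuous and invertible and $Z$ similar to a Hermitian operator, if and only if $\int_0^1\omega(t)\,dt/t<\infty$. This removes a full derivative from the hypothesis of Markus and Matsaev. The same condition is necessary and sufficient for Riesz bases of eigenvectors when the spectrum is countable. Under uniform positive bounds on $T'$, it is also necessary and sufficient for dimension-free condition bounds and Mirsky type bounds. Completeness of the eigenvectors, for countable spectrum, has a different threshold: $\int_0^1\omega(t)^2\,dt/t<\infty$. We also find the exact growth exponent of the best Mirsky constant when $T'$ is Lipschitz continuous.

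**Key words.** Nonlinear eigenvalue problem, min-max principle, spectral factorization, Riesz basis, completeness, eigenvalue perturbation, Dini condition

**AMS subject classifications.** 15A42, 47A56, 47A68, 47J10, 65H17

## 1 Introduction

Consider the nonlinear eigenvalue problem

$$T(\lambda)x=0,\qquad a\le\lambda\le b,\tag{1.1}$$

where $T(\lambda)$ is Hermitian. Suppose that for each $x\ne0$ the function $x^{\rm H}T(\lambda)x$ has exactly one root $\rho(x)$ in $(a,b)$, and has a positive derivative there. Such problems are called *overdamped*. Duffin [6], for quadratic $T$, and Rogers [19], in general, showed that their eigenvalues are the min-max values of $\rho$; see also [21].

Liang and Li [12] carried much more of the Hermitian theory over to the hyperbolic quadratic eigenvalue problem (HQEP). Their Theorem 2.5 factors the quadratic polynomial and bounds the condition number of the eigenvectors of either type. Their Theorem 4.2 is an analogue of Mirsky's perturbation bound [17] in all unitarily invariant norms. The dimension enters neither bound. Both proofs use a definite linearization, and linearization is also the tool in [3, 9]. A general overdamped problem has none. It is natural to ask whether the min-max structure alone forces the rest of the Hermitian theory and, if not, what does.

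In operator theory this is an old question. Virozub and Matsaev [20] proved, for analytic $T$, that

$$T(\lambda)=M(\lambda)(\lambda I-Z),\tag{1.2}$$

where $M(\lambda)$ is invertible and $Z$ is similar to a Hermitian operator. The factorization serves as the spectral theorem for (1.1). Markus and Matsaev [15, 16] extended it to functions with two continuous derivatives and an additional smoothness condition on $T''$, for which Hölder continuity suffices. To our knowledge this is the best general result. Basis properties of nonanalytic functions under other hypotheses are studied in [2, 11].

We answer the question in terms of the modulus of continuity $\omega$ of the *first* derivative. Necessity always refers to the whole class of functions with a given $\omega$. Specifically, we will

- prove that (1.2) holds if and only if $\int_0^1\omega(t)\,dt/t<\infty$, and that the same is true of the Riesz basis property for problems with countable spectrum;
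- prove that, under uniform positive bounds on $T'$, this condition also characterizes dimension-free eigenvector condition bounds and Mirsky type bounds;
- prove that, for problems with countable spectrum, the eigenvectors are complete if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$;
- show that the best Mirsky constant on $[0,1]$, subject to $\|T'-I\|\le\varepsilon<1$ and $T'$ having Lipschitz constant $L$, grows exactly like $L^\varepsilon$;
- characterize the nondecreasing nonlinear terms that preserve Mirsky's inequality with constant one under coupling to linear problems.

For example, let $\omega(t)=|\log t|^{-\alpha}$ near $0$. The factorization always exists exactly when $\alpha>1$, and completeness always holds exactly when $\alpha>1/2$.

Several ideas come from elsewhere. The differential inequality in section 3 adapts the method of Mourre [18], which was applied to spectral averaging in [5]. Dini and Besov conditions are familiar in that theory [1]. We combine it with a pseudoanalytic extension in the sense of Dyn'kin [8]. The example in section 5 was suggested by the commutation relation of the rank-one Dunkl operator [7]. The square integrability condition in section 6 has a parallel in asymptotic integration [10].

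Section 2 sets up the problem and states the main theorem. The factorization is proved in section 3 and the perturbation bounds in section 4. Section 5 shows that these results are sharp, section 6 treats completeness, and section 7 contains concluding remarks.

**Notation.** All operators are bounded and act on a separable complex Hilbert space, possibly $\mathbb C^n$. We write $y^{\rm H}x$ for the inner product and $X^{\rm H}$ for the adjoint, and set $\operatorname{Im}X=(X-X^{\rm H})/(2i)$. The relation $X\succ0$ means $X\succeq\delta I$ for some $\delta>0$. The operator norm, the trace norm and a general unitarily invariant norm are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm ui}$, and $\kappa_2(X)=\|X\|\,\|X^{-1}\|$. Continuity and differentiability refer to the operator norm. The divided difference is $T[\lambda,\mu]=(T(\lambda)-T(\mu))/(\lambda-\mu)$, with $T[\lambda,\lambda]=T'(\lambda)$.

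## 2 Overdamped operator functions

**Definition 2.1.** A continuously differentiable Hermitian operator function $T$ on $[a,b]$ is *overdamped* if $T(a)\prec0\prec T(b)$ and, for some $\delta>0$ and all $\lambda\in[a,b]$,

$$\|x\|=1,\quad |x^{\rm H}T(\lambda)x|<\delta\quad\Longrightarrow\quad x^{\rm H}T'(\lambda)x>\delta.\tag{2.1}$$

Its *spectrum* is the set of $\lambda\in[a,b]$ at which $T(\lambda)$ is not invertible.

Condition (2.1) is the one used in [16, 20]. For matrices it reduces, by compactness, to the condition in section 1. A hyperbolic quadratic polynomial is overdamped in this sense on an interval that encloses just its pos-type eigenvalues.

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Concavity gives

$$\omega(\tau)\min\{1,t/\tau\}\le\omega(t)\qquad(t,\tau>0).\tag{2.2}$$

Let $\mathscr O(\omega)$ be the class of overdamped functions with $\|T'(\lambda)-T'(\mu)\|=O(\omega(|\lambda-\mu|))$. For quantitative statements we use the class $\mathscr T(m,\omega)$, where $m>0$, of Hermitian functions with

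$$T(a)\prec0\prec T(b),\qquad T'(\lambda)\succeq mI,\qquad \|T'(\lambda)-T'(\mu)\|\le\omega(|\lambda-\mu|).\tag{2.3}$$

A form of Finsler's lemma shows that nothing is lost by this restriction.

**Lemma 2.1.** *If $T\in\mathscr O(\omega)$, then $hT\in\mathscr T(m,C\omega)$ for some smooth scalar function $h>0$ and some $m,C>0$.*

*Proof.* Fix $\lambda$. By the Toeplitz-Hausdorff theorem, the closure of
$$\{(x^{\rm H}T(\lambda)x,\ x^{\rm H}T'(\lambda)x):\|x\|=1\}$$
is compact and convex. By (2.1) it misses the ray $\{0\}\times(-\infty,0]$. Hence some functional $(s,t)\mapsto\theta s+\beta t$ with $\beta\ge0$ is positive on it. By compactness we may take $\beta>0$, and then $\beta=1$. Thus $T'+\theta T\succ0$ near $\lambda$.

A partition of unity gives a smooth $\theta(\lambda)$ with $T'+\theta T\succ0$ on all of $[a,b]$. Take $h=\exp\int\theta$. The bound on the modulus of continuity of $(hT)'$ follows because $t=O(\omega(t))$ on bounded intervals. $\square$

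Let $T\in\mathscr T(m,\omega)$ be of order $n$. Each ordered eigenvalue of the matrix $T(\lambda)$ increases at rate at least $m$ and vanishes once. So (1.1) has $n$ eigenvalues $\lambda_1\le\dots\le\lambda_n$, which depend continuously on $T$. Put $\Lambda(T)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The eigenvectors can be chosen so that

$$T(\lambda_j)u_j=0,\qquad u_i^{\rm H}\,T[\lambda_i,\lambda_j]\,u_j=\delta_{ij}.\tag{2.4}$$

The second relation is automatic for $\lambda_i\ne\lambda_j$, and otherwise it is a normalization. We call $U=U(T)=[u_1,\dots,u_n]$ a *normalized eigenvector matrix*. The product $UU^{\rm H}$ does not depend on the choice, and $\|u_j\|^2\le1/m$. Relations (2.4) pass to the limit when $T$ and $T'$ converge uniformly.

Our main result is the following.

**Theorem 2.1.** *Let $\omega$ be a modulus. Let $\mathscr M$ be the set of matrix functions, of all orders, in $\mathscr T(1/2,\omega)$ on $[0,1]$ with $\|T'-I\|\le1/2$.*

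1. *The following statements are equivalent.*

   (a) $\int_0^1\omega(t)\,dt/t<\infty$.

   (b) *Every $T\in\mathscr O(\omega)$ has a factorization (1.2), with $M$ continuous and invertible on $[a,b]$, and $Z$ similar to a Hermitian operator with spectrum in $(a,b)$.*

   (c) *Every $T\in\mathscr O(\omega)$ with countable spectrum has a Riesz basis of eigenvectors.*

   (d) *There is a constant $K$ such that every $T\in\mathscr M$ has an eigenvector matrix $V$ with $\kappa_2(V)\le K$.*

   (e) *There is a constant $K$ such that $\|\Lambda(T+E)-\Lambda(T)\|_{\rm ui}\le K\|E\|_{\rm ui}$ in every unitarily invariant norm, whenever $E$ is constant and $T,\,T+E\in\mathscr M$.*

2. *The eigenvectors of every $T\in\mathscr O(\omega)$ with countable spectrum span a dense subspace if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$.*

Item 1 is proved at the end of subsection 5.1, and item 2 in section 6.

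## 3 Factorization and conditioning of the eigenvectors

**Theorem 3.1.** *Let $T\in\mathscr T(m,\omega)$, and set*

$$\ell=b-a,\qquad B=T[a,b],\qquad \gamma=\exp\Big(\frac5{2m}\int_0^\ell\frac{\omega(t)}t\,dt\Big).\tag{3.1}$$

*Suppose $\gamma<\infty$. Then there are Hermitian operators $G$ and $A$, with the spectrum of $A$ in $(a,b)$, such that*

$$\gamma^{-1}B^{-1}\preceq G\preceq\gamma B^{-1},\tag{3.2}$$

*and (1.2) holds with $Z=G^{1/2}AG^{-1/2}$ and with $M$ continuous and invertible on $[a,b]$. In the matrix case $G=UU^{\rm H}$, and therefore*

$$\|U\|^2\le\gamma/m,\qquad \kappa_2(B^{1/2}U)\le\gamma.\tag{3.3}$$

For a linear pencil we may let $\omega\to0$. Then (3.2) becomes the usual $B$-orthonormality of the eigenvectors.

### 3.1 A differential inequality

Extend $T'$ to $\mathbb R$ by repeated reflection in $a$ and $b$, and extend $T$ by integration. The two conditions on $T'$ in (2.3) persist, and $T(x)-xB$ has period $2\ell$. Outside $(a,b)$, $T(x)$ is invertible and $\|T(x)^{-1}\|=O(1/(1+|x|))$.

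Write $z=x+iy$. Consider a continuous, piecewise $C^1$ operator function $F(z)$ on a strip $0<y\le Y$. Assume that $F_x$, $F_y$ and $F(z)-T(x)$ are bounded, and that

$$\operatorname{Im}F\succeq s(y)I\succeq myI,\qquad \|F_y-iF_x\|\le r(y).\tag{3.4}$$

Then $\|F^{-1}\|\le1/(my)$, and $\|F^{-1}\|=O(1/|x|)$ as $|x|\to\infty$. For a bounded real $C^1$ function $\varphi$ whose derivative has compact support, define

$$G_\varphi(y)=-\frac1\pi\int_{\mathbb R}\varphi(x)\operatorname{Im}\big[F(x+iy)^{-1}\big]\,dx.$$

The integrand is $O(x^{-2})$. Fix a unit vector $v$, and put $g_\varphi=v^{\rm H}G_\varphi v$ and $g=g_1$.

**Lemma 3.1.** *We have $g>0$ and*

$$\int_{\mathbb R}\|F^{-1}v\|^2dx\le\frac{\pi g}{s},\qquad \int_{\mathbb R}\|F^{-\rm H}v\|^2dx\le\frac{\pi g}{s}.\tag{3.5}$$

*The function $g_\varphi$ is locally Lipschitz, and almost everywhere*

$$|g_\varphi'|\le\|\varphi\|_\infty\frac rs\,g+\|\varphi'\|_{L^2}\Big(\frac g{\pi s}\Big)^{1/2}.\tag{3.6}$$

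*In particular, $|(\log g)'|\le r/s$.*

*Proof.* For both $w=F^{-1}v$ and $w=F^{-\rm H}v$ we have $-\operatorname{Im}(v^{\rm H}F^{-1}v)=w^{\rm H}(\operatorname{Im}F)w$. This gives $g>0$ and (3.5). Next,

$$\partial_yF^{-1}=i\,\partial_xF^{-1}-F^{-1}(F_y-iF_x)F^{-1}.$$

All terms are $O(x^{-2})$, locally uniformly in $y$, so we may differentiate under the integral. Integrate the first term by parts. The Cauchy-Schwarz inequality and (3.5) then give (3.6). $\square$

To identify the limit as $y\to0$, we use the polynomial case of the Virozub-Matsaev theorem ([20]; see also [14]):

> If $T\in\mathscr T(m,\omega)$ is an operator polynomial, then $T(z)=M_0(z)(zI-Z)$ in a complex neighborhood of $[a,b]$. Here $M_0$ is holomorphic and invertible, and $Z$ is similar to a Hermitian operator with spectrum in $(a,b)$.

For such $T$, integrate around $[a,b]$ to define

$$G=\frac1{2\pi i}\oint T(z)^{-1}dz,\qquad\text{so that}\qquad ZG=\frac1{2\pi i}\oint zT(z)^{-1}dz.\tag{3.7}$$

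Both operators are Hermitian, because $T(\bar z)=T(z)^{\rm H}$. In the matrix case, the residue of $T^{-1}$ at an eigenvalue $\lambda$ is $\sum_{\lambda_j=\lambda}u_ju_j^{\rm H}$, as one sees from the Schur complement onto $\ker T(\lambda)$. Hence $G=UU^{\rm H}$.

**Lemma 3.2.** *Suppose $T$ is a polynomial on $[a,b]$ and $F(z)=T(x)+iyT'(x)+O(y^2)$ uniformly in $x$. Then $g_\varphi(y)\to v^{\rm H}\varphi(Z)Gv$ as $y\to0$.*

*Proof.* Outside $[a,b]$ the integrand is $O(y/(1+x^2))$.

For $x\in[a,b]$ we have $F(z)-T(z)=O(y^2)$, and so $\|(F^{-1}-T(z)^{-1})v\|\le Cy\|T(z)^{-1}v\|$. The resolvent identity and Cauchy's formula give

$$T(z)^{-1}=(zI-Z)^{-1}G+R(z),$$

where $R$ is holomorphic near $[a,b]$ and Hermitian on it. Since $Z$ is similar to a Hermitian operator, $\int_a^b\|T(z)^{-1}v\|^2dx=O(1/y)$. Replacing $F^{-1}$ by $T(z)^{-1}$ therefore changes the integral by $O(y^{1/2})$.

The term $R$ contributes $O(y)$. What remains is

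$$\frac1\pi\int_a^b\varphi(x)\,y\,v^{\rm H}\big[(xI-Z)^2+y^2I\big]^{-1}Gv\,dx.$$

This Poisson integral tends to $v^{\rm H}\varphi(Z)Gv$. $\square$

### 3.2 Proof of Theorem 3.1

*Step 1: the extension.* For $|y|\le\ell$ let $F=P+iS$, where

$$P=\frac12\int_{-1}^1T(x+ty)\,dt,\qquad S=\frac{T(x+y)-T(x-y)}2.$$

Then $F(x)=T(x)$ and $F(\bar z)=F(z)^{\rm H}$. For $y>0$ we have $S\succeq myI$ and $F_y-iF_x=P_y+S_x+i(S_y-P_x)$, with

$$\begin{aligned}
P_y&=\tfrac12\int_0^1t\,[T'(x+ty)-T'(x-ty)]\,dt,\\
S_x&=\tfrac12[T'(x+y)-T'(x-y)],\\
S_y-P_x&=\tfrac12\int_0^1[T'(x+y)-T'(x+ty)+T'(x-y)-T'(x-ty)]\,dt.
\end{aligned}$$

These have norms at most $\omega(y)/2$, $\omega(y)$ and $\omega(y)$. Thus (3.4) holds with $s=my$ and $r=\frac52\omega(y)$.

By periodicity, $F(z)=zB+B_0$ on $|y|=\ell$, where $B_0$ is the mean of $T(x)-xB$. We use this formula to define $F$ for $|y|>\ell$. It also gives $G_1(\ell)=B^{-1}$. Lemma 3.1 now yields

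$$\gamma^{-1}B^{-1}\preceq G_1(y)\preceq\gamma B^{-1}\qquad(0<y\le\ell).\tag{3.8}$$

*Step 2: uniform bounds for polynomials.* Suppose $T$ is a polynomial on $[a,b]$. In this step, $C$ denotes constants that depend only on $a,b,m,\omega$ and an upper bound for $\|T'\|$.

The extended $T'$ is Lipschitz, so Lemma 3.2 applies. With (3.8) it proves (3.2). The operator $A=G^{-1/2}(ZG)G^{-1/2}$ is Hermitian. By (3.2), (3.5) and (3.8), for unit $v$ and $0<|y|\le\ell$,

$$\int_{\mathbb R}\|F(z)^{-1}v\|^2dx+\int_{\mathbb R}\|(zI-Z)^{-1}v\|^2dx\le\frac C{|y|}.\tag{3.9}$$

Define $M(z)=F(z)(zI-Z)^{-1}$ off $[a,b]$, and $M=M_0$ on $[a,b]$. For $x\in[a,b]$ we have $M(z)=M_0(z)+O(|y|)$ as $y\to0$. Hence $M$ is continuous and invertible on $\mathbb C$, and it tends to $B$ at infinity. In particular, $N=M^{-1}$ is bounded.

Off the lines $y=0,\pm\ell$,

$$\bar\partial M=(\bar\partial F)(zI-Z)^{-1},\qquad \bar\partial N=-N(\bar\partial F)F^{-1},\qquad \|\bar\partial F\|\le\tfrac54\omega(|y|).$$

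Both derivatives vanish for $|y|>\ell$. Since $T'$ is Lipschitz, $\bar\partial F=O(|y|)$, so both are $O(1/(1+|x|))$. The Cauchy-Pompeiu formula gives

$$M(\zeta)=B+\frac1\pi\iint\frac{(\bar\partial F)(zI-Z)^{-1}}{\zeta-z}\,dx\,dy,\tag{3.10}$$

$$N(\zeta)=B^{-1}-\frac1\pi\iint\frac{N(\bar\partial F)F^{-1}}{\zeta-z}\,dx\,dy.\tag{3.11}$$

Let $\nu(y)=\sup_x\|N(x+iy)\|$. Apply (3.11) to a unit vector, and use (3.9) and the Cauchy-Schwarz inequality in $x$. This gives

$$\nu(\eta)\le\frac1m+C\int_{-\ell}^{\ell}\frac{\nu(y)\,\omega(|y|)}{\sqrt{|y|\,|y-\eta|}}\,dy.\tag{3.12}$$

For $0<\delta\le\ell$ and all $\eta$,

$$\int_{-\delta}^{\delta}\frac{\omega(|y|)\,dy}{\sqrt{|y|\,|y-\eta|}}\le C\Big(\int_0^\delta\frac{\omega(t)}t\,dt+\omega(\delta)\Big).\tag{3.13}$$

Indeed, the first term covers the set where $|y-\eta|\ge|y|/2$. On the remaining set $2/3<y/\eta<2$, and the integral of $(|y|\,|y-\eta|)^{-1/2}$ there is an absolute constant.

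Choose $\delta$ so that the part $|y|\le\delta$ contributes at most $\frac12\sup\nu$ to (3.12). Since $\|F-B(zI-Z)\|\le C$ and $N=(zI-Z)F^{-1}$, we also have $\nu(y)\le C(1+1/|y|)$. By (3.13), the part $|y|\ge\delta$ then contributes at most $C$. As $\sup\nu$ is finite, we conclude that

$$\sup_z\|M(z)^{-1}\|\le C.\tag{3.14}$$

*Step 3: passage to the limit.* For general $T$, let $T_k'$ be the Bernstein polynomials of $T'$ on $[a,b]$, and let $T_k(a)=T(a)$. Then $T_k'\to T'$ uniformly.

The value $T_k'(\lambda)$ is the expectation of $T'$ at a rescaled binomial variable with mean $\lambda$, so $T'_k\succeq mI$. Coupling these variables monotonically and using Jensen's inequality shows that $T_k'$ has modulus $\omega$. Thus $T_k\in\mathscr T(m,\omega)$ for large $k$, and Step 2 applies with constants independent of $k$.

Take $\varphi=1$, or a fixed $\varphi$ with $\varphi(x)=x$ on $[a,b]$. By (3.6), (3.8) and Lemma 3.2,

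$$\|G_{k,\varphi}(y)-\varphi(Z_k)G_k\|\le C\Big(\int_0^y\frac{\omega(t)}t\,dt+\sqrt y\Big).$$

For fixed $y>0$, $G_{k,\varphi}(y)$ converges in norm by dominated convergence. Hence $G_k$ and $Z_kG_k$ converge in norm. The limit $G$ satisfies (3.2), and $Z_k\to Z=G^{1/2}AG^{-1/2}$, where $A$ is Hermitian with spectrum in $[a,b]$.

Now use (3.10) with $\zeta\in[a,b]$. For each $y\ne0$, the integral in $x$ converges in norm as $k\to\infty$, uniformly in $\zeta$. By (3.9) its norm is at most $C\omega(|y|)/|y|$. So $M_k$ converges uniformly on $[a,b]$ to a continuous $M$, which is invertible by (3.14). Equation (1.2) passes to the limit. Since $T(a)$ and $T(b)$ are invertible, the spectrum of $A$ lies in $(a,b)$.

In the matrix case, any limit point of $U(T_k)$ satisfies (2.4) for $T$. Hence $G=UU^{\rm H}$, and (3.3) follows from (3.2). $\square$

## 4 Perturbation analysis

Throughout this section all functions are matrix-valued.

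### 4.1 Bounds in unitarily invariant norms

**Theorem 4.1.** *Let $T,\widetilde T\in\mathscr T(m,\omega)$ have the same order, let $E=\widetilde T-T$, and suppose $\gamma$ in (3.1) is finite. Then*

$$\|\Lambda(\widetilde T)-\Lambda(T)\|_{\rm ui}\le\frac\gamma m\Big(\|E(a)\|_{\rm ui}+\int_a^b\|E'(\lambda)\|_{\rm ui}\,d\lambda\Big).\tag{4.1}$$

For $T(\lambda)=\lambda I-A$ and constant $E$, letting $\omega\to0$ recovers Mirsky's theorem. Since $\mathscr T(m,\omega)$ is convex, Theorem 4.1 follows from (3.3) and the next lemma.

**Lemma 4.1.** *Let $T,\,T+E\in\mathscr T(m,\omega)$, where $\omega$ is any modulus.*

1. *Inequality (4.1) holds with $\gamma/m$ replaced by $K=\sup_{0\le t\le1}\|U(T+tE)\|^2$.*
2. *For some unit vector $v$, $\ \|\Lambda(T+hvv^{\rm H})-\Lambda(T)\|_1/h\to\|U(T)\|^2$ as $h\downarrow0$.*

*Proof.* Put $T_t=T+tE$ and fix $t$. Let $(\tilde\lambda_j,\tilde u_j)$ be normalized eigenpairs of $T_{t+h}$. Every sequence $h\to0$ has a subsequence along which they converge to normalized eigenpairs $(\lambda_j,u_j)$ of $T_t$. From

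$$0=u_j^{\rm H}T_{t+h}(\tilde\lambda_j)\tilde u_j=(\tilde\lambda_j-\lambda_j)\,u_j^{\rm H}T_t[\tilde\lambda_j,\lambda_j]\tilde u_j+h\,u_j^{\rm H}E(\tilde\lambda_j)\tilde u_j$$

we get, along that subsequence,

$$(\tilde\lambda_j-\lambda_j)/h\to-u_j^{\rm H}E(\lambda_j)u_j.\tag{4.2}$$

Let $\mathcal D(X)$ be the diagonal part of $X$. Let $D_s$ be the diagonal projection onto the indices $j$ with $\lambda_j>s$. Then

$$\operatorname{diag}\big(u_j^{\rm H}E(\lambda_j)u_j\big)=\mathcal D(U^{\rm H}E(a)U)+\int_a^bD_s\,\mathcal D(U^{\rm H}E'(s)U)\,ds.$$

Taking the diagonal part does not increase a unitarily invariant norm [4]. Thus, at every $t$,

$$\limsup_{h\to0}\frac{\|\Lambda(T_{t+h})-\Lambda(T_t)\|_{\rm ui}}{|h|}\le K\Big(\|E(a)\|_{\rm ui}+\int_a^b\|E'\|_{\rm ui}\Big).$$

This proves item 1. By (4.2), the limit in item 2 is $v^{\rm H}UU^{\rm H}v$. Take $v$ to be a dominant eigenvector of $UU^{\rm H}$. $\square$

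### 4.2 When the constant is one

Let $R$ be a $C^1$ Hermitian function of order $n$ on $[a,b]$ with $R'\succeq0$. For $p\ge0$ and Hermitian $A$ of order $n+p$, set

$$T_A(\lambda)=\lambda I+\operatorname{diag}(R(\lambda),0_p)-A.$$

This couples the nonlinear term to $p$ linear degrees of freedom. Call $A$ *admissible* if $T_A(a)\prec0\prec T_A(b)$.

**Theorem 4.2.** *The following are equivalent.*

1. *$\|\Lambda(T_{\widetilde A})-\Lambda(T_A)\|_{\rm ui}\le\|\widetilde A-A\|_{\rm ui}$ for all $p$, all admissible $A,\widetilde A$, and all unitarily invariant norms.*
2. *The block matrix $\big[R[\mu_i,\mu_j]\big]$ is positive semidefinite for every finite set of points $\mu_i\in(a,b)$.*

*Proof.* The admissible matrices form an open convex set. By Lemma 4.1, item 1 is equivalent to $\|U(T_A)\|\le1$ for all admissible $A$. Let $x_j$ consist of the first $n$ entries of $u_j$. By (2.4),

$$U^{\rm H}U=I-\big[x_i^{\rm H}R[\lambda_i,\lambda_j]x_j\big].\tag{4.3}$$

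So item 2 implies item 1.

Conversely, take distinct $\mu_0,\dots,\mu_p\in(a,b)$ and any $\xi_1,\dots,\xi_p\in\mathbb C^n$. Put $R_1(\lambda)=\lambda I+R(\lambda)$ and

$$A=\begin{bmatrix}R_1(\mu_0)&\delta Y\\ \delta Y^{\rm H}&\operatorname{diag}(\mu_1,\dots,\mu_p)\end{bmatrix},\qquad Ye_j=[R_1(\mu_j)-R_1(\mu_0)]\xi_j.$$

This $A$ is admissible for small $\delta$. As $\delta\to0$ there are $p$ simple eigenvalues, relabeled so that $\lambda_j\to\mu_j$, with normalized eigenvectors $(x_j,y_j)\to(0,e_j)$. The first block row reads $[R_1(\lambda_j)-R_1(\mu_0)]x_j=\delta Yy_j$, so $x_j/\delta\to\xi_j$. Item 1 and (4.3) now give $[\xi_i^{\rm H}R[\mu_i,\mu_j]\xi_j]\succeq0$. Summing the entries proves item 2. $\square$

**Remark 4.1.** By Löwner's theorem [13] and polarization, item 2 means that $R$ extends holomorphically to the upper half-plane with $\operatorname{Im}R\succeq0$. The HQEP has this structure after scaling. If $Q(\lambda)=\lambda^2A_2+\lambda A_1+A_0$ with $A_2\succ0$ and $Q(\lambda_0)\prec0$, then

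$$\frac{Q(\lambda)}{\lambda-\lambda_0}=(\lambda-\lambda_0)A_2+Q'(\lambda_0)+\frac{Q(\lambda_0)}{\lambda-\lambda_0},$$

and the last term satisfies item 2 on any interval that avoids $\lambda_0$.

## 5 Sharpness

### 5.1 Necessity of the Dini condition

**Theorem 5.1.** *Let $\omega$ be a modulus, $0<\varepsilon<1$, $n\ge1$ and $N=n+1$. There is a real symmetric function $T$ of order $n$ on $\mathbb R$ with the following properties:*

- *$\|T'-I\|\le\varepsilon$, and $T'$ has modulus $\omega$;*
- *$T(0)\prec0\prec T(1)$, and the eigenvalues are $j/N$ for $1\le j\le n$;*
- *its normalized eigenvector matrix satisfies*

$$\|U\|^2\ge\frac1{16}\exp\int_{1/(\pi N)}^1\min\Big\{\varepsilon,\frac{\omega(t)}2\Big\}\frac{dt}t.\tag{5.1}$$

*Moreover, every eigenvector matrix $V$ has $\kappa_2(V)^2\ge(1-\varepsilon)\|U\|^2$.*

*Proof.* Define even functions on $[-\pi,\pi]$ by

$$k(\theta)=\begin{cases}0,&|\theta|<1/N,\\[2pt] \min\big\{\varepsilon,\ \tfrac12\omega\big(\tfrac1{N|\theta|}\big)\big\},&|\theta|\ge1/N,\end{cases}\qquad w(\theta)=\exp\int_{|\theta|}^\pi\frac{k(t)}t\,dt.$$

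Then $\theta w'=-kw$ and $w(\pm\pi)=1$. On $L^2(-\pi,\pi)$ with measure $d\theta/2\pi$, define the Hermitian operators

$$(P(s)f)(\theta)=f(\theta)-k(\theta)e^{2iNs\theta}f(-\theta),\qquad s\in\mathbb R.$$

We have $\|P(s)-I\|\le\varepsilon$. By (2.2),

$$\|P(s+t)-P(s)\|\le\sup_\theta\,2k(\theta)\min\{1,N|t\theta|\}\le\omega(|t|).$$

Put $\lambda_j=j/N$ and $u_j=e^{ij\theta}\sqrt w$ for $1\le j\le n$. Then

$$u_l^{\rm H}P(s)u_j=\frac1{2\pi}\int_{-\pi}^\pi\big[w\cos((l-j)\theta)+\theta w'\cos((2Ns-j-l)\theta)\big]\,d\theta.$$

It follows that

$$\int_{\lambda_j}^{\lambda_l}u_l^{\rm H}P(s)u_j\,ds=\frac1{2\pi N}\int_{-\pi}^\pi\big[w\sin((l-j)\theta)\big]'\,d\theta=0,\tag{5.2}$$

$$u_j^{\rm H}P(\lambda_j)u_j=\frac1{2\pi}\int_{-\pi}^\pi(\theta w)'\,d\theta=1.\tag{5.3}$$

Define $T(\lambda)$ on the $n$-dimensional span of the $u_j$ by

$$u_l^{\rm H}T(\lambda)u_j=\int_{\lambda_j}^\lambda u_l^{\rm H}P(s)u_j\,ds.$$

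By (5.2), $T$ is Hermitian. It is real in the orthonormal basis obtained from the $u_j$ by the Gram-Schmidt process. Its derivative is the compression of $P$, and $T(\lambda_j)u_j=0$. An increasing function of order $n$ with $n$ eigenvalues in $(0,1)$ has $T(0)\prec0\prec T(1)$. By (5.3), the $u_j$ are normalized.

For $|\theta|\le1/N$ we have $w(\theta)=w(0)$ and $|\sum_je^{ij\theta}|\ge2n/\pi$. Hence

$$\|U\|^2\ge\frac1n\Big\|\sum_ju_j\Big\|^2\ge\frac{4n}{\pi^3N}\,w(0)\ge\frac{w(0)}{16}.$$

The substitution $t=1/(N\theta)$ turns this into (5.1).

Finally, $U=VD$ for a diagonal $D$. Its entries have absolute value $\|u_j\|/\|Ve_j\|\le(1-\varepsilon)^{-1/2}\|V^{-1}\|$, which gives the last assertion. $\square$

*Proof of Theorem 2.1, item 1.* Lemma 2.1 and Theorem 3.1 show that (a) implies (b). Under (b), $T$ and $Z$ have the same spectrum and eigenvectors. A Hermitian operator with countable spectrum has an orthonormal eigenbasis, so (b) implies (c). Theorems 3.1 and 4.1 show that (a) implies (d) and (e).

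Suppose (a) fails. For each $\varepsilon$, the right-hand side of (5.1) tends to infinity with $n$. Taking $\varepsilon=1/2$ disproves (d). By item 2 of Lemma 4.1, it also disproves (e).

To disprove (c), choose numbers $0<\ell_k\le2^{-k}$ recursively as follows. Apply Theorem 5.1 with $\varepsilon=2^{-k}$ and modulus $\omega(\ell_k\,\cdot)$. For large enough order it gives a function $S_k$ all of whose eigenvector matrices have condition number at least $k$. Put $T_k(\lambda)=\ell_kS_k(\lambda/\ell_k)$, and take $\ell_{k+1}$ below the smallest eigenvalue of $T_k$.

The direct sum $T=\bigoplus_kT_k$ belongs to $\mathscr T(1/2,\omega)$ on $[-1,1]$. Since $T_k(0)\prec0\prec T_k(\ell_k)$, we have $\|T_k(\lambda)-\lambda I\|\le3\cdot2^{-k}$ there. So $T(\lambda)-\lambda I$ is compact, and the spectrum consists of $0$ and a sequence of simple eigenvalues tending to $0$. Each eigenvector lies in one summand. A Riesz basis of eigenvectors would therefore give eigenvector matrices of all the $S_k$ with bounded condition numbers, which is impossible. $\square$

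### 5.2 The exact exponent

Let $K(\varepsilon,L)$ be the smallest constant such that

$$\|\Lambda(T+E)-\Lambda(T)\|_{\rm ui}\le K(\varepsilon,L)\,\|E\|_{\rm ui}$$

for all orders and all unitarily invariant norms. Here $E$ is constant, $T$ and $T+E$ are overdamped on $[0,1]$, $\|T'-I\|\le\varepsilon$, and $T'$ has Lipschitz constant at most $L$.

**Theorem 5.2.** *For $0<\varepsilon<1$ and $L\ge2$,*

$$\frac1{16}\,L^\varepsilon\le K(\varepsilon,L)\le\frac{2e^{3/(1-\varepsilon)}}{1-\varepsilon}\,L^\varepsilon.$$

After scaling, bounds $m_1I\preceq T'\preceq m_2I$ thus lead to the exponent $(m_2-m_1)/(m_2+m_1)$.

*Proof.* By Lemma 4.1, $K(\varepsilon,L)$ is the supremum of $\|U(T)\|^2$ over the class. With $\omega(t)=Lt$ and $n\to\infty$, the exponential in (5.1) tends to $(eL/(2\varepsilon))^\varepsilon\ge L^\varepsilon$. This proves the lower bound.

For the upper bound, the Bernstein approximation of subsection 3.2 lets us assume that $T$ is a polynomial on $[0,1]$. Extend it as in subsection 3.1, put $m=1-\varepsilon$, and take

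$$F(z)=T(x)+iy\big[I+\chi(y)(T'(x)-I)\big],\qquad \chi(y)=\max\{0,1-Ly\}.$$

Then $F_y-iF_x=i(\chi+y\chi'-1)(T'-I)+y\chi T''$. In (3.4) we may take $(r,s)=(3Ly,my)$ for $y<1/L$, and $(r,s)=(\varepsilon,y)$ for $y>1/L$. Lemmas 3.1 and 3.2 give

$$UU^{\rm H}\preceq e^{3/m}L^\varepsilon\,G_1(1).$$

Since $T(x)^2\succeq m^2\operatorname{dist}(x,[0,1])^2I$,

$$G_1(1)=\frac1\pi\int_{\mathbb R}[T(x)^2+I]^{-1}dx\preceq\Big(\frac1\pi+\frac1m\Big)I\preceq\frac2mI.\qquad\square$$

## 6 Completeness of the eigenvectors

Together with Lemma 2.1, the next two theorems prove item 2 of Theorem 2.1.

**Theorem 6.1.** *Suppose $\int_0^1\omega(t)^2\,dt/t<\infty$ and $T\in\mathscr T(m,\omega)$ has countable spectrum. Then its eigenvectors span a dense subspace.*

**Theorem 6.2.** *Suppose $\int_0^1\omega(t)^2\,dt/t=\infty$. There is a $T\in\mathscr T(1/2,\omega)$ on $[-1,1]$, with countable spectrum and with $T(\lambda)-\lambda I$ compact, whose eigenvectors are all orthogonal to one nonzero vector.*

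### 6.1 Proof of Theorem 6.1

Extend $T$ to $\mathbb R$ as before, and let $v$ be orthogonal to all eigenvectors. Off the spectrum define $w(\lambda)=T(\lambda)^{-1}v$ and $f(\lambda)=v^{\rm H}w(\lambda)$. Then

$$f'=-w^{\rm H}T'w,\qquad f(\lambda)-f(\mu)=-w(\mu)^{\rm H}[T(\lambda)-T(\mu)]w(\lambda).\tag{6.1}$$

Call a point *regular* if $f$ extends to an absolutely continuous function near it. By (6.1), $w$ is square integrable near every regular point. If all points are regular, then $f(\pm\infty)=0$ gives $\int w^{\rm H}T'w=0$, and hence $v=0$.

Otherwise the nonregular points form a nonempty countable closed set, which has an isolated point. We show that such a point is regular, a contradiction.

After a translation and a constant congruence, the point is $0$ and $T'(0)=I$. This changes $m$ and $\omega$ only by constant factors. Write

$$T(\lambda)=\lambda I-A+R(\lambda),\qquad \|R'\|\le\omega,\qquad \|R\|\le|\lambda|\,\omega,$$

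where $A=-T(0)$ and $\omega$ abbreviates $\omega(|\lambda|)$. Let $\nu$ be the spectral measure of $A$ for $v$. Since $v\perp\ker T(0)$, we have $\nu(\{0\})=0$. Below, $C$ denotes constants that depend only on $m$.

Fix $\delta\in(0,1/2]$, to be specified in terms of $m$. Choose $r>0$ so that all points with $0<|\lambda|\le2r$ are regular and

$$\omega(r)\le\delta,\qquad 2\int_0^{2r}\frac{\omega(t)^2}t\,dt\le\delta^2.$$

*Step 1: a Hardy type inequality.* Put

$$q=(\lambda I-A)(\lambda^2I+A^2)^{-1}v,\qquad d=w-q,$$
$$\rho=Td=2\lambda A(\lambda^2I+A^2)^{-1}v-Rq.$$

Both $q$ and $\rho$ are $C^1$ for $\lambda\ne0$. The function
$$d^{\rm H}Td=f-2\operatorname{Re}(v^{\rm H}q)+q^{\rm H}Tq$$
is locally absolutely continuous on $0<|\lambda|\le2r$. Its derivative is $2\operatorname{Re}(d^{\rm H}\rho')-d^{\rm H}T'd$ almost everywhere.

Let $\chi$ be real and Lipschitz, with compact support in that set. Integration by parts gives $\int\chi^2d^{\rm H}T'd=2\operatorname{Re}\int(\chi d)^{\rm H}(\chi\rho)'$. Hence

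$$\|\chi d\|_{L^2}\le\frac2m\|(\chi\rho)'\|_{L^2}.\tag{6.2}$$

*Step 2: a weighted bound for $d$.* Define

$$\alpha(\lambda)^2=\int\frac{\lambda^2t^2}{(\lambda^2+t^2)^2}\,d\nu(t),\qquad \beta(\lambda)^2=\int\frac{\lambda^2}{\lambda^2+t^2}\,d\nu(t).$$

The spectral theorem gives $\|\lambda q\|+\|\lambda^2q'\|\le C\beta$, and so

$$\|\rho\|+\|\lambda\rho'\|\le C(\alpha+\omega\beta).\tag{6.3}$$

For $\eta>0$ put

$$\sigma(\lambda)=\frac1{\eta+|\lambda|},\qquad d\mu=\sigma(\lambda)\frac{d\lambda}{|\lambda|},\qquad X=\int\sigma\,d\nu<\infty.$$

Since $\sigma(\lambda)\le\sigma(t)\max\{1,|t/\lambda|\}$, we have $\sigma\beta^2\le X$. With Fubini's theorem, the same inequality gives

$$\int\alpha^2\,d\mu\le CX,\qquad \int_{|\lambda|\le2r}\omega^2\beta^2\,d\mu\le\delta^2X.\tag{6.4}$$

In (6.2) take $\chi=(|\lambda|\sigma)^{1/2}\chi_0$. Here $\chi_0$ is piecewise linear, equals $1$ for $2s\le|\lambda|\le r$, and vanishes for $|\lambda|\le s$ and $|\lambda|\ge2r$. Then $|\lambda\chi'|\le C(|\lambda|\sigma)^{1/2}$. Use (6.3) and (6.4), and let $s\to0$, to obtain

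$$\int_{|\lambda|\le r}\|\lambda d\|^2\,d\mu\le CX.\tag{6.5}$$

*Step 3: $X$ is bounded independently of $\eta$.* Let $\Pi_\lambda$ be the spectral projection of $A$ for $\{t:|t-\lambda|\le\delta|\lambda|\}$. Apply it to $v=(\lambda I-A)w+Rw$. Since $\|\Pi_\lambda\lambda q\|\le\delta\|\Pi_\lambda v\|$, we get, for $|\lambda|\le r$,

$$\|\Pi_\lambda v\|\le\delta^2\|\Pi_\lambda v\|+2\delta\|\lambda d\|+C\omega\beta.$$

By (6.4) and (6.5),

$$\int_{|\lambda|\le r}\|\Pi_\lambda v\|^2\,d\mu\le C\delta^2X.$$

On the other hand, let $0<|t|\le r$. Every $\lambda$ between $t/(1+\delta)$ and $t$ satisfies $|t-\lambda|\le\delta|\lambda|$. These $\lambda$ have $\mu$-measure at least $\sigma(t)\log(1+\delta)\ge\delta\sigma(t)/2$. Because $\nu(\{0\})=0$, it follows that

$$\frac\delta2\Big(X-\frac{\|v\|^2}r\Big)\le C\delta^2X.$$

Choose $\delta$ with $4C\delta\le1$. Then $X\le2\|v\|^2/r$.

*Step 4: the point $0$ is regular.* Let $\eta\to0$. Step 3 gives $\int d\nu(t)/|t|<\infty$, and (6.5) gives $d\in L^2(-r,r)$. Also
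$$\int\|q\|^2d\lambda\le2\pi\int\frac{d\nu(t)}{|t|}<\infty.$$
Thus $w\in L^2(-r,r)$. By (6.1), $f'$ is integrable near $0$, and

$$|f(s)-f(-s)|\le s\,\max\|T'\|\,\big(\|w(s)\|^2+\|w(-s)\|^2\big).$$

The right-hand side tends to zero along a sequence $s\to0$, because $1/s$ is not integrable. So the one-sided limits of $f$ at $0$ agree, and $0$ is regular. $\square$

### 6.2 Proof of Theorem 6.2

For $k\ge1$ let $\lambda_k=4^{-k}$, $s_k=\tau\omega(\lambda_k)$ and $c_k=(1-s_k^2)^{1/2}$, where $\tau>0$ is small. By hypothesis $\sum s_k^2=\infty$. Given an orthonormal basis $e_0,e_1,\dots$, set $x_0=e_0$ and

$$x_k=c_kx_{k-1}+s_ke_k,\qquad y_k=-s_kx_{k-1}+c_ke_k.$$

The vectors $y_1,\dots,y_k,x_k$ are an orthonormal basis of $\operatorname{span}\{e_0,\dots,e_k\}$. Since $|x_k^{\rm H}e_j|\le\prod_{i=j+1}^kc_i\to0$, the $y_k$ form an orthonormal basis of the whole space. Hence $A=\sum_k\lambda_ky_ky_k^{\rm H}$ is compact and injective.

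We have $e_k=c_ky_k+s_kx_k$ and $x_k\perp y_1,\dots,y_k$. So $g_k=(A-\lambda_kI)e_k$ satisfies $\|g_k\|\le s_k\lambda_k$. The Hermitian operator

$$R_k=g_ke_k^{\rm H}+e_kg_k^{\rm H}-(e_k^{\rm H}g_k)\,e_ke_k^{\rm H}$$

has $R_ke_k=g_k$ and $\|R_k\|\le3s_k\lambda_k$. Choose a smooth real $\chi$ supported in $(1/2,2)$ with $\chi(1)=1$, and define

$$T(\lambda)=\lambda I-A+\sum_k\chi(\lambda/\lambda_k)R_k.$$

The terms of the sum are supported in the disjoint intervals $\mathscr I_k=(\lambda_k/2,2\lambda_k)$. The derivative of the $k$th term has norm at most $C\tau\omega(\lambda_k)$ and Lipschitz constant at most $C\tau\omega(\lambda_k)/\lambda_k$, where $C$ depends only on $\chi$. By (2.2), it has modulus $2C\tau\omega$. At any two points, at most two terms are nonzero. Thus $T\in\mathscr T(1/2,\omega)$ for small $\tau$, and $T(\lambda)-\lambda I$ is compact.

By construction $T(\lambda_k)e_k=0$. Outside the intervals $\mathscr I_k$, the operator $T(\lambda)=\lambda I-A$ is injective. Across $\mathscr I_k$, the number of negative eigenvalues of $T(\lambda)$ drops from $k$ to $k-1$. Since $T$ is strictly increasing, its kernels in $\mathscr I_k$ have total dimension one.

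The spectrum is therefore $\{0\}\cup\{\lambda_k:k\ge1\}$, and the eigenvectors are exactly the nonzero multiples of $e_1,e_2,\dots$. All of them are orthogonal to $e_0$. $\square$

## 7 Concluding remarks

The min-max principles hold for overdamped problems regardless of the modulus of continuity of $T'$, but the other parts of the Hermitian theory studied here do not. For countable spectra, completeness of the eigenvectors throughout a class requires exactly $\int_0^1\omega^2\,dt/t<\infty$. Factorization, Riesz bases, and dimension-free condition and Mirsky type bounds require exactly $\int_0^1\omega\,dt/t<\infty$. The positive results apply, in particular, to each separated spectral zone of a hyperbolic matrix polynomial of any degree.

Some questions remain.

- The constant in front of the Dini integral is $5/(2m)$ in (3.1) and $1/2$ in (5.1). We have not determined its best value.
- Our lower bounds for the Mirsky constant use the trace norm, whereas Weyl's bound in the spectral norm needs no smoothness. We do not know the threshold for a fixed Schatten norm in between, such as the Frobenius norm.
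- We have treated bounded operators only. An extension to unbounded operators would be useful for differential equations.
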